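# Stability of distributed Kalman filtering with random dynamics, regressors and links: a cooperative detectability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Gan and Liu proved that the diffusion Kalman filter tracks a drifting parameter over a fixed balanced network under a cooperative information condition. We extend their theorem to random state matrices, possibly unstable or singular, and to random unbalanced digraphs, keeping one communication round per step. The nonzero weights are assumed bounded below, and every node must keep access to its own past, for instance through a self-loop. Under a cooperative detectability condition of order $q$, with no independence or stationarity, the filter is $L_p$-exponentially stable for every $p<q$. Their theorem follows with a weaker noise condition and a smaller bound. If the state matrices have uniformly bounded conditional moments of some order above $p$ and the regressors are conditionally tight, a uniform version of the condition is necessary and sufficient for uniform $L_p$-exponential stability. When it fails, no estimator using the same links is uniformly stable in any higher moment. For i.i.d. coefficients and graphs with self-loops, the criterion becomes a formula over the cuts of the network.

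**Index Terms:** Distributed Kalman filter, covariance intersection, random Riccati equation, $L_p$-exponential stability, cooperative detectability.

## I. Introduction

A sensor in a network often sees too little of a signal to estimate it alone. Diffusion Kalman filters (KF) deal with this cheaply: each node performs a local Kalman step and merges the result with those of its neighbors by covariance intersection. The rule ignores correlations between the estimates and discounts information at every hop. It is therefore natural to ask when the filter is stable, and whether a more expensive protocol could be stable when it is not.

Much is known for deterministic coefficients. Battistelli and Chisci [2] proved stability under collective observability for an invertible state matrix. He, Xue and Fang [3] bounded the covariances for time-varying matrices that are invertible on recurring windows, and [4] treats time-varying graphs through the observations that can reach each node. Sufficient conditions under random links are given in [5] and, for a different observer, in [6].

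Exact thresholds are known mainly for one estimator and a constant state matrix. The subject began with Sinopoli et al. [7] and was developed in [8]. Marelli et al. [9] determined the mean square threshold when the measurement matrix is a finite-valued cyclostationary process satisfying certain dependence conditions. Gupta et al. [10] found a cut condition for relaying the data of one sensor through an erasure network.

For general dependent and nonstationary coefficients, the theory rests on Guo's conditional excitation condition [11], [12], which Wang and Guo [13] extended to random state matrices. Gan, Xie and Liu [14] obtained a distributed version for an algorithm whose number of rounds per step is at least the diameter of the graph. The closest work is that of Xie, Gan and Liu [1]. They treat the one-round filter with identity state matrix on a fixed balanced graph, and prove
$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_p}\le c\,\sigma_p\log^{1+\beta/2}(e+\sigma_p^{-1}),\qquad \beta>2, \tag{1}$$
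where $\widetilde\Theta_k$ is the tracking error and $\sigma_p$ is the noise level defined in Theorem 4.2 below. They leave general time-invariant models and models with random coefficients as future problems. Their argument uses an exponential moment of the covariance matrices, which need not exist for unstable dynamics.

This paper addresses both problems, under the mild Assumption 3.1 on the weights. Its contributions are as follows.

1. The one-round filter is stable under a cooperative detectability condition (Theorem 4.2). The state matrices, regressors and digraphs may all be random, mutually dependent and nonstationary. Invertibility, balance and strong connectivity are not required.
2. On a fixed primitive graph, the natural extension of the condition of [1] suffices for every constant state matrix of spectral radius at most one (Corollary 4.1). For the identity matrix, (1) holds with exponent $3/2$ for every $\beta>3/2$.
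3. Under a moment and tightness assumption, uniform cooperative detectability is necessary and sufficient for uniform exponential stability. Up to the critical moment itself, the filter is uniformly stable whenever any estimator using the same links is (Theorem 4.3).
4. For i.i.d. coefficients and graphs with self-loops, the criterion is a cut formula (Theorem 4.4).

Section II gives the model and the algorithm, and Section III the error equation, definitions and assumptions. The results are stated in Section IV and proved in Section V. Section VI contains examples and Section VII concludes.

**Basic notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P=(x^\top Px)^{1/2}$, and $\rho(\cdot)$ is the spectral radius. The coordinate vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. For $p>0$ we write $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. When $p<1$, sums are estimated by the subadditivity of $\|\cdot\|_{L_p}^p$. The letters $C$ and $c$ denote deterministic constants that may change from line to line. Relations between random variables hold almost surely.

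## II. Problem Formulation

### A. Graph Theory

The sensors form the set $\mathcal V=\{1,\dots,n\}$. At time $k$ the network is described by a nonnegative random matrix $\mathcal A_k=\{a_{ji}(k)\}$ with $\sum_j a_{ji}(k)=1$ for every $i$. There is an arrow from $j$ to $i$ when $a_{ji}(k)>0$, and $\mathcal N_i(k)=\{j:a_{ji}(k)>0\}$.

A *path* from $(s,j)$ to $(t,i)$ is a sequence $j_s=j,j_{s+1},\dots,j_t=i$ with $j_k\in\mathcal N_{j_{k+1}}(k)$. The observations made from time $s$ on that can reach sensor $i$ by time $t$ are indexed by
$$\mathcal C_i(t,s)=\{(k,j):\ s\le k<t,\ \text{there is a path from }(k,j)\text{ to }(t,i)\}.$$

### B. Observation Model

We consider
$$\theta_{k+1}=F_k\theta_k+\delta_{k+1},\qquad y_{k,i}=\varphi_{k,i}^\top\theta_k+v_{k,i},\qquad k\ge0, \tag{2}$$
where $\theta_k,\varphi_{k,i}\in\mathbb R^m$ and $F_k$ is known to the sensors at time $k$. The *coefficients* $(F_k,\varphi_{k,1},\dots,\varphi_{k,n},\mathcal A_k)$ are adapted to a filtration $\{\mathcal F_k,k\ge-1\}$. Unless stated otherwise, the disturbances may depend on the coefficients in any way. The model of [1] has $F_k=I_m$ and a constant doubly stochastic $\mathcal A_k$.

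### C. Distributed KF Algorithm

The algorithm is that of [1], with the state matrix inserted in the adaptation step.

**Algorithm 1.** Fix $r_i>0$, $Q>0$, deterministic matrices $P_{0,i}>0$ and initial estimates $\widehat\theta_{0,i}$. Put $L_{k,i}=P_{k,i}\varphi_{k,i}/(r_i+\varphi_{k,i}^\top P_{k,i}\varphi_{k,i})$.

*Adapt:*
$$\bar\theta_{k+1,i}=F_k\big[\widehat\theta_{k,i}+L_{k,i}(y_{k,i}-\varphi_{k,i}^\top\widehat\theta_{k,i})\big],$$
$$\bar P_{k+1,i}=F_k(P_{k,i}-L_{k,i}\varphi_{k,i}^\top P_{k,i})F_k^\top+Q.$$

*Combine:*
$$P_{k+1,i}^{-1}=\sum_j a_{ji}(k)\bar P_{k+1,j}^{-1},\qquad \widehat\theta_{k+1,i}=P_{k+1,i}\sum_j a_{ji}(k)\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}.$$

## III. Some Preliminaries

### A. Error Equation for the Distributed KF Algorithm

The errors $\widetilde\theta_{k,i}=\theta_k-\widehat\theta_{k,i}$ satisfy
$$\widetilde\theta_{k+1,i}=P_{k+1,i}\sum_j a_{ji}(k)\bar P_{k+1,j}^{-1}F_k\big[(I-L_{k,j}\varphi_{k,j}^\top)\widetilde\theta_{k,j}-L_{k,j}v_{k,j}\big]+\delta_{k+1}. \tag{3}$$
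Let $\widetilde\Theta_k=\mathrm{col}\{\widetilde\theta_{k,1},\dots,\widetilde\theta_{k,n}\}$, and let $\Psi(t,s)$ be the transition matrix of the homogeneous part of (3). As in [1], the size of the disturbance is $\xi_k=(\sum_iv_{k,i}^2)^{1/2}+\sqrt n\,\|\delta_{k+1}\|$. We also put
$$u_k=\max_i\|P_{k,i}\|^{1/2},\qquad \underline u=\lambda_{\min}(Q)^{1/2},\qquad \pi(t,s)=\exp\Big(-\frac{\underline u^2}{2}\sum_{k=s+1}^t u_k^{-2}\Big).$$

### B. Some Definitions

Let $\bar\varphi_{k,i}=\varphi_{k,i}/(1+\|\varphi_{k,i}\|^2)^{1/2}$, and
$$\Phi(t,s)=F_{t-1}\cdots F_s,\qquad b(t,s)=\prod_{k=s}^{t-1}\max\{1,\|F_k\|\},$$
$$G_i(t,s)=\sum_{(k,j)\in\mathcal C_i(t,s)}\Phi(k,s)^\top\bar\varphi_{k,j}\bar\varphi_{k,j}^\top\Phi(k,s).$$
Thus $G_i$ is the normalized Gramian of the data that can reach sensor $i$.

**Definition 3.1** ([12]). The algorithm is *$L_p$-exponentially stable* if $\|\Psi(t,s)\|_{L_p}\le C\mu^{t-s}$ for some $\mu\in(0,1)$ and all $t\ge s\ge0$. A random sequence $\lambda_k\in[0,1]$ belongs to $S^0(\lambda)$, where $\lambda\in(0,1)$, if $\mathbb E\prod_{k=s}^{t-1}(1-\lambda_k)\le C\lambda^{t-s}$ for all $t\ge s\ge0$.

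**Definition 3.2.** The coefficients are *uniformly cooperatively $L_p$-detectable* if there are an integer $h\ge D$ (see Assumption 3.1), $\varepsilon_0>0$ and $\gamma<1$ such that
$$\mathbb E\big[\|\Phi(s+h,s)x\|^p\,\mathbf 1\{x^\top G_i(s+h,s)x\le\varepsilon_0^2\}\,\big|\,\mathcal F_{s-1}\big]\le\gamma \tag{4}$$
for all $s\ge0$, all $i\in\mathcal V$ and all $\mathcal F_{s-1}$-measurable unit vectors $x$.

**Remark 3.1.** Condition (4) is a stochastic network analogue of the uniform detectability of Anderson and Moore [15]. It tests one direction at a time and does not involve the smallest eigenvalue of a random Gramian. For $F_k=I$ it says that each direction is observed with conditional probability at least $1-\gamma$.

**Definition 3.3.** Let $\Psi^s$ be the transition matrix of Algorithm 1 started at time $s$ with $P_{s,i}=I$ and $\widehat\theta_{s,i}=0$. The algorithm is *uniformly $L_p$-exponentially stable* if, for some $C$ and $\mu\in(0,1)$,
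$$\mathbb E[\|\Psi^s(t,s)\|^p\mid\mathcal F_{s-1}]\le C\mu^{t-s},\qquad t\ge s\ge0.$$

**Definition 3.4.** For each $s$, run (2) from time $s$ with $\theta_s,\delta_k,v_{k,j}$ standard Gaussian, independent of each other and of $\mathcal F_\infty$. A *network estimator* is a family $\check\theta^s_{t,i}$, each member measurable with respect to $\mathcal F_\infty$ and the observations indexed by $\mathcal C_i(t,s)$. It is *uniformly $L_p$-stable* if
$$\mathbb E[\|\theta_t-\check\theta^s_{t,i}\|^p\mid\mathcal F_{s-1}]\le C,\qquad t\ge s\ge0,\ i\in\mathcal V.$$

A network estimator may be nonlinear, may know all the coefficients, and may use messages of unlimited size. Algorithm 1, started as in Definition 3.3, is one such estimator.

### C. Assumptions

**Assumption 3.1 (Network Topology).** There are constants $\underline a>0$ and $D\ge1$ such that every nonzero weight is at least $\underline a$, and there is a path from $(s,i)$ to $(t,i)$ for every $i$ whenever $t-s\ge D$.

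**Remark 3.2.** The path requirement holds with $D=1$ if $a_{ii}(k)>0$ for all $i,k$. It also holds for a constant primitive matrix $\mathcal A$. Primitivity is implicit in [1], whose Remark 3.3 takes all large powers of $\mathcal A$ to be positive, and it cannot be dropped there. Indeed, let two sensors swap their estimates at every step and use the regressors $e_1,e_2$ alternately, in opposite phase. Each travelling estimate then receives information about one coordinate only.

Given an integer $h$ and $\varepsilon\in(0,1)$, let $\Phi_k$, $b_k$ and $G_{k,i}$ be the values of $\Phi$, $b$ and $G_i$ at $((k+1)h,kh)$. For a unit vector $x$ put
$$g_k(i,x)=\varepsilon b_k+\|\Phi_kx\|\,\mathbf 1\{x^\top G_{k,i}x\le\varepsilon^2b_k^2\}. \tag{5}$$

**Assumption 3.2 (Cooperative Detectability of Order $q>0$).** There are $h\ge D$, $\varepsilon,\lambda\in(0,1)$ and $M\ge1$ such that
$$\mathbb E\prod_{k=s}^{t-1}g_k(i_k,x_k)^q\le M\lambda^{t-s},\qquad t>s\ge0,$$
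for all deterministic nodes $i_k$ and all $\mathcal F_{kh-1}$-measurable unit vectors $x_k$.

**Remark 3.3.** This is an averaged form of (4), in the spirit of the class $S^0$. It follows from the information condition of [1] (Corollary 4.1). It also follows from (4) under the next assumption, which is not needed for Theorem 4.2 or Corollary 4.1.

**Assumption 3.3 (Regularity).** For some $\bar p>0$, $\mathbb E[\|F_k\|^{\bar p}\mid\mathcal F_{k-1}]\le C$ for all $k$. Moreover,
$$\lim_{L\to\infty}\ \sup_{k,i}\ \big\|\mathbb P(\|\varphi_{k,i}\|>L\mid\mathcal F_{k-1})\big\|_{L_\infty}=0.$$

## IV. The Main Results

We begin with a pathwise estimate. It uses the Lyapunov function of [1], [2], [12]. Taking a maximum over the nodes makes balance unnecessary.

**Theorem 4.1.** Let $W_{k,i}=\|\widetilde\theta_{k,i}\|_{P_{k,i}^{-1}}$. For arbitrary coefficients and disturbances,
$$W_{k+1,i}\le\pi(k+1,k)\max_{j\in\mathcal N_i(k)}\Big(W_{k,j}+\frac{|v_{k,j}|}{\sqrt{r_j}}\Big)+\frac{\|\delta_{k+1}\|}{\underline u}. \tag{6}$$
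Consequently $\|\Psi(t,s)\|\le Cu_t\pi(t,s)$, and
$$\|\widetilde\Theta_t\|\le Cu_t\Big[\pi(t,0)\|\widetilde\Theta_0\|+\sum_{j=0}^{t-1}\pi(t,t-j)\xi_{t-j-1}\Big]. \tag{7}$$

The main work lies in the next two lemmas. They and Theorem 4.1 are proved in Section V.

**Lemma 4.1.** Under Assumptions 3.1 and 3.2, $\sup_k\mathbb E[u_k^q]<\infty$.

**Lemma 4.2.** Under Assumptions 3.1 and 3.2, for every $p>0$ there are $C$ and $\mu\in(0,1)$ such that $\|\pi(t,s)\|_{L_p}\le C\mu^{t-s}$ for all $t\ge s\ge0$.

**Theorem 4.2.** Consider (2) and Algorithm 1 under Assumption 3.1 and Assumption 3.2 of order $q$.

1) The algorithm is $L_p$-exponentially stable for every $0<p<q$.

2) If $p>0$ and $p_1\in(0,\infty]$ satisfy $1/p>1/q+1/p_1$, then for some $\mu\in(0,1)$,
$$\|\widetilde\Theta_t\|_{L_p}\le C\mu^t\|\widetilde\Theta_0\|_{L_{p_1}}+C\sup_k\|\xi_k\|_{L_{p_1}}.$$
If $\widetilde\Theta_0$ and each $\xi_k$ are independent of the coefficient process, this also holds with $p_1=p<q$.

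3) Suppose in addition that $\|\Phi(t,s)\|\le C(1+t-s)^{d-1}$ for some $d\ge1$. Let $p\ge1$ be arbitrary and $\beta>d+1/2$. If $\|\widetilde\Theta_0\|_{L_{2p}}<\infty$ and $\sigma_p:=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p}<\infty$, then
$$\limsup_{t\to\infty}\|\widetilde\Theta_t\|_{L_p}\le C\sigma_p\log^{d+1/2}(e+\sigma_p^{-1}), \tag{8}$$
where the right side is read as $0$ if $\sigma_p=0$.

The constants depend only on $m,n,Q,r_i,P_{0,i}$, the exponents, and the constants in the hypotheses on the coefficients.

*Proof.* Lemmas 4.1 and 4.2 and Hölder's inequality give
$$\|u_t\pi(t,s)\|_{L_{p_0}}\le C\mu^{t-s}\qquad\text{for each }p_0<q.$$
With Theorem 4.1 this proves 1). For 2), apply Hölder's inequality to each term of (7), with $1/p_0=1/p-1/p_1$. In the independent case take $p_0=p$, since $u_t\pi(t,s)$ is a function of the coefficients and the norms factor.

For 3), choose $\nu\in(0,1)$ with $\mathbb E\pi(t,s)\le C\nu^{2(t-s)}$. Fix $t$ and set
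$$\tau=1+\max\{0\le j\le t:\ \pi(t,t-j)\ge\nu^j\}.$$
Markov's inequality gives $\mathbb P(\tau>j)\le C\nu^j$. Also $\pi(t,t-j)\le w_j(\tau):=\nu^{\max\{j-\tau,0\}}$.

If $\tau\le t$, then $\pi(t,t-\tau)<\nu^\tau$, so some $k\in(t-\tau,t]$ has $u_k^2\le\underline u^2/(2\log\nu^{-1})$. If $\tau=t+1$, take $k=0$. In both cases Lemma A.2, applied from time $k$, gives $u_t\le C\tau^{d-1/2}$. Since $\tau\le t+1$, the initial term of (7) tends to zero in $L_p$ by Lemma 4.2 and the Schwarz inequality.

It remains to estimate $\sum_jZ_j$, where $Z_j=\tau^{d-1/2}w_j(\tau)\xi$ and $\xi=\xi_{t-j-1}$. We may assume $\sigma_p>0$. Put $\ell=\log(e+\sigma_p^{-1})$ and $\kappa=(\log\nu^{-1})/(4p)$, and split each $Z_j$ over three events.

- On $\{\tau\le2\ell/\kappa\}$ we have $Z_j\le C\ell^{d-1/2}w_j(2\ell/\kappa)\xi$. The $L_p$ norms of these bounds sum to at most $C\ell^{d+1/2}\sigma_p$.
- On $\{\xi\le\sigma_pe^{\kappa\tau}\}$, the inequality $w_j(\tau)\le e^{\kappa(\tau-j)}$ gives $Z_j\le\sigma_p\tau^{d-1/2}e^{2\kappa\tau}e^{-\kappa j}$. By the tail bound on $\tau$, the norms sum to at most $C\sigma_p$.
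- Elsewhere $\log\xi>\kappa\tau-\ell>\kappa\tau/2$. Since $w_j(\tau)\le C(\tau/(1+j))^{\beta-d+1/2}$, we get $Z_j\le C(1+j)^{-(\beta-d+1/2)}\xi\log^\beta(e+\xi)$. The norms sum to at most $C\sigma_p$ because $\beta>d+1/2$.

This proves (8). ∎

The next result treats time-invariant models under a condition of the type used in [1].

**Corollary 4.1.** Let $F_k=F$ and $\mathcal A_k=\mathcal A$ be deterministic, with $\mathcal A$ primitive. For an integer $h_0\ge1$ and $f=\max\{1,\|F\|\}$, put
$$\Sigma_j=\frac1{n(h_0+1)f^{2h_0}}\sum_{i=1}^n\sum_{t=1}^{h_0}(F^{t-1})^\top\bar\varphi_{jh_0+t,i}\,\bar\varphi_{jh_0+t,i}^\top F^{t-1},$$
and $\lambda_j=\lambda_{\min}\{\mathbb E[\Sigma_j\mid\mathcal F_{jh_0}]\}$. If $\{\lambda_j\}\in S^0(\lambda)$, then Assumption 3.2 holds for every $q>0$ with $\rho(F)^{2qh_0}\lambda<1$.

In particular, if $\rho(F)\le1$, it holds for every $q$. Part 3) of Theorem 4.2 then applies with $d$ the largest size of a Jordan block of $F$ on the unit circle, or $d=1$ if there is none.

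**Remark 4.1.** For $F=I$ the hypothesis is exactly the cooperative information condition of [1]. Theorem 4.2 of [1] therefore holds without balance, with $\beta>3/2$ in place of $\beta>2$, and with exponent $3/2$ in place of $1+\beta/2$. We do not claim that the exponent in (8) is optimal.

We now turn to necessity.

**Theorem 4.3.** Let Assumptions 3.1 and 3.3 hold, and let $0<p<\bar p$. The following are equivalent.

(i) The coefficients are uniformly cooperatively $L_p$-detectable.

(ii) Algorithm 1 is uniformly $L_p$-exponentially stable.

(iii) Algorithm 1 is uniformly $L_{p'}$-stable for some $p'>p$.

(iv) Some network estimator is uniformly $L_{p'}$-stable for some $p'>p$.

Each of them implies Assumption 3.2 for some order $q>p$.

**Remark 4.2.** Condition (i) does not involve $Q$, $r_i$ or the values of the nonzero weights, so uniform stability does not depend on them. If Assumption 3.3 holds for every $\bar p$, the supremum of the orders of uniform stability is the same for Algorithm 1 as for the class of all network estimators.

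For a nonempty set $S\subseteq\mathcal V$, let $\mathcal B_S(t,x)$ be the event that, at every time $0\le k<t$, no arrow enters $S$ from outside and $\varphi_{k,j}^\top\Phi(k,0)x=0$ for all $j\in S$.

**Theorem 4.4.** Let the coefficients be i.i.d. in time, with their natural filtration. Suppose that Assumption 3.1 holds, that $a_{ii}(k)>0$ for all $i$, and that $\mathbb E\|F_0\|^{\bar p}<\infty$. For $0<p<\bar p$ the limits
$$\Lambda_S(p)=\lim_{t\to\infty}\Big(\sup_{\|x\|=1}\mathbb E\big[\|\Phi(t,0)x\|^p\mathbf 1_{\mathcal B_S(t,x)}\big]\Big)^{1/t} \tag{9}$$
exist, and (i)–(iv) hold if and only if $\max_S\Lambda_S(p)<1$.

## V. Proofs of the Main Results

### A. Proof of Theorem 4.1

Write $a_j=a_{ji}(k)$ and $\bar P_j=\bar P_{k+1,j}$. Take $z$ with $z^\top P_{k+1,i}z=1$ and put $z_j=\bar P_j^{-1}P_{k+1,i}z$. Then
$$\sum_ja_jz_j=z,\qquad\sum_ja_jz_j^\top\bar P_jz_j=1.$$
By (3), the last expression in (A.1), and the Schwarz inequality,
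$$|z^\top\widetilde\theta_{k+1,i}|\le\sum_ja_j\big[z_j^\top(\bar P_j-Q)z_j\big]^{1/2}\big(W_{k,j}^2+v_{k,j}^2/r_j\big)^{1/2}+|z^\top\delta_{k+1}|.$$
Two applications of Jensen's inequality give
$$\sum_ja_j\big[z_j^\top(\bar P_j-Q)z_j\big]^{1/2}\le(1-z^\top Qz)^{1/2}\le(1-\underline u^2/u_{k+1}^2)^{1/2}\le\pi(k+1,k).$$
Also $\|z\|\le1/\underline u$, since $P_{k+1,i}\ge Q$ by Lemma A.2. Taking the supremum over $z$ proves (6). The other claims follow by iteration, because $\|\widetilde\theta_{t,i}\|\le u_tW_{t,i}$ and $\sup_{s,i}\|P_{s,i}^{-1}\|\le C$. ∎

### B. Proofs of Lemmas 4.1 and 4.2

Three lemmas are needed. The first passes from single directions to the whole space, at a cost in the leading term that does not grow with the horizon. It follows a subspace whose dimension can drop at most $m$ times. Related rank arguments occur in diffuse Kalman filtering [16] and in [9].

**Lemma 5.1.** Let $\varepsilon\in(0,1)$. For $0\le k<T$, let $B_k$ and $S_k$ be $m\times m$ matrices with $\|B_k\|\le1$ and $0\le S_k\le nhI$. Put
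$$\hat g_k(x)=\varepsilon+\|B_kx\|\mathbf 1\{x^\top S_kx\le\varepsilon^2\}.$$
There are unit vectors $x_k^1,\dots,x_k^m$, which are Borel functions of $(B_j,S_j)_{j<k}$, such that every solution of $y_{k+1}=B_ky_k$ satisfies
$$\|y_T\|\le\sqrt m\,\varepsilon^{-m}\Big(\max_{1\le l\le m}\prod_{k<T}\hat g_k(x_k^l)\Big)\|y_0\|+c\sum_{k<T}\|y_k\|_{S_k},$$
where $c=\varepsilon^{-1}(1+\sqrt{nh}/\varepsilon)^T$.

*Proof.* Set $E_0=I$, and let $\Pi_k$ be the orthogonal projector onto the range of $E_k$. Call step $k$ *active* if $\sigma:=\|\Pi_kS_k\Pi_k\|>\varepsilon^2$. At an active step choose, in a Borel way, a unit eigenvector $w$ of $\Pi_kS_k\Pi_k$ for the eigenvalue $\sigma$, and put $J_k=ww^\top S_k/\sigma$. At other steps put $J_k=0$. Define
$$E_{k+1}=B_k(I-J_k)E_k.$$

At an active step, $w$ lies in the range of $E_k$, and $(I-J_k)z=z-ww^\top z$ for every $z$ in that range. Hence the rank drops and $\|E_{k+1}e_l\|\le\|E_ke_l\|$. There are thus at most $m$ active steps.

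Let $x_k^l=E_ke_l/\|E_ke_l\|$, or $x_k^l=e_1$ if $E_ke_l=0$. At an inactive step, every unit vector $x$ in the range of $E_k$ has $x^\top S_kx\le\varepsilon^2$, so
$$\|E_{k+1}e_l\|\le\hat g_k(x_k^l)\|E_ke_l\|.$$
At an active step this holds with an extra factor $\varepsilon^{-1}$, since $\hat g_k\ge\varepsilon$. Therefore $\|E_T\|\le\sqrt m\,\varepsilon^{-m}\max_l\prod_k\hat g_k(x_k^l)$.

Finally, $d_k=y_k-E_ky_0$ satisfies $d_0=0$ and $d_{k+1}=B_k(I-J_k)d_k+B_kJ_ky_k$. The Schwarz inequality gives $\|J_kz\|\le\|z\|_{S_k}/\varepsilon$ for all $z$. Hence $\|d_T\|\le c\sum_k\|y_k\|_{S_k}$. ∎

The second lemma takes the place of invertibility of the state matrices.

**Lemma 5.2.** For every $T\ge1$ and $\eta>0$ there is $K_\eta\ge1$ with the following property. Let $B_0,\dots,B_{T-1}$ be $m\times m$ matrices of norm at most one, and put $N_k=B_{k-1}\cdots B_0$, $N_0=I$. Then $\{0,\dots,T\}$ can be partitioned into at most $m+1$ integer intervals $[\alpha,\alpha']$, each satisfying
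$$\|N_\alpha z\|\le\eta\|z\|+K_\eta\|N_{\alpha'}z\|\qquad\text{for all }z. \tag{10}$$

*Proof.* For a fixed tuple $(B_k)$, partition according to the rank of $N_k$. The kernels are nested, so they coincide on each interval. Thus $\|N_\alpha z\|\le K\|N_{\alpha'}z\|$ for some $K$ and all $z$. By continuity, (10) holds with the same partition and the same $K$ on a neighborhood of the tuple. The set of tuples is compact, so finitely many such neighborhoods cover it. Take the largest of their constants. ∎

The third lemma is the key estimate on the coupled Riccati equations. It is proved in Appendix B.

**Lemma 5.3.** Let Assumption 3.1 hold, and fix $h\ge D$, $\varepsilon\in(0,1)$ and $T\ge1$. Put $H=Th$ and $C_0=2\varepsilon^{-m}(\sqrt m\,\varepsilon^{-m})^{m+1}$. There is a constant $K$, depending only on $m,n,\underline a,h,\varepsilon,T,Q,r_i$, such that for all $l\ge0$,
$$u_{(l+1)H}\le\Gamma_l(u_{lH}+K),\qquad\max_{lH\le k\le(l+1)H}u_k\le K\Gamma_l(u_{lH}+K), \tag{11}$$
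where
$$\Gamma_l=C_0\max_{\iota\in\mathcal I}\prod_{k=lT}^{(l+1)T-1}g_k(i_k^\iota,x_k^\iota). \tag{12}$$
Here $\mathcal I$ is a deterministic set with at most $(T+1)^m(nm)^{m+1}$ elements, the nodes $i_k^\iota$ are deterministic, and the unit vectors $x_k^\iota$ are $\mathcal F_{kh-1}$-measurable.

**Remark 5.1.** The discounting caused by repeated fusion enters only the constant $K$. The factor $C_0$ does not depend on $T$, and $|\mathcal I|$ grows polynomially in $T$. For this reason no moment is lost in Lemma 4.1.

*Proof of Lemma 4.1.* Choose $T$ so large that $C_0^q(T+1)^m(nm)^{m+1}\lambda^T\le4^{-q}$. Put $U_l=u_{lH}$ and $\Gamma_{l,l'}=\Gamma_l\cdots\Gamma_{l'-1}$, with $\Gamma_{l,l}=1$. Bound each maximum in $\Gamma_{l,l'}^q$ by a sum and expand. Assumption 3.2 applies to each of the $|\mathcal I|^{l'-l}$ terms, so
$$\mathbb E[\Gamma_{l,l'}^q]\le M4^{-q(l'-l)}.$$
Induction in (11) gives $U_l+K\le(U_0+K)\sum_{j=0}^l\Gamma_{j,l}$. Multiplying by $\Gamma_{l,l'}$ and summing a geometric series, we obtain
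$$\|(U_l+K)\Gamma_{l,l'}\|_{L_q}\le C4^{-(l'-l)}. \tag{13}$$
Take $l'=l+1$ and use the second inequality of (11). ∎

*Proof of Lemma 4.2.* Since $1+x\le2e^{x^2}$ for $x\ge0$, (11) gives $U_{l+1}\le2\Gamma_lU_l\exp(K^2/U_l^2)$. Iterating, and using $U_{l'}\ge\underline u$, we get for $l'>l$
$$\exp\Big(-K^2\sum_{j=l}^{l'-1}U_j^{-2}\Big)\le\underline u^{-1}2^{l'-l}U_l\Gamma_{l,l'}.$$
For $t-s\ge H$, let $lH,\dots,(l'-1)H$ be the multiples of $H$ in $(s,t]$. The left side is at least $\pi(t,s)^\kappa$, where $\kappa=2K^2/\underline u^2$. By (13),
$$\mathbb E[\pi(t,s)^{\kappa q}]\le C2^{-q(t-s)/H}.$$
Since $\pi\le1$, this extends to $t-s<H$ and to all higher moments. Lower moments decay exponentially by Jensen's inequality. ∎

### C. Proof of Corollary 4.1

Take $D$ such that all entries of $\mathcal A^\ell$ are positive for $\ell\ge D$. Then Assumption 3.1 holds. Choose $\varrho>\rho(F)$ with $\varrho^{2qh_0}\lambda<1$. Next choose $N>D$ so large that, with $h=Nh_0$,
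$$\|F^h\|\le\varrho^h,\qquad 2\varrho^{qh}\big[\lambda^N(h_0+1)^D\big]^{1/2}<1. \tag{14}$$

Let $i_k,x_k$ be as in Assumption 3.2, and let $\mathcal J_k=\{kN,\dots,(k+1)N-D-1\}$. For $j\in\mathcal J_k$, all observations occurring in $\Sigma_j$ belong to $\mathcal C_i((k+1)h,kh)$ for every $i$. Put $z_j=F^{jh_0+1-kh}x_k$ and $Y_j=z_j^\top\Sigma_jz_j/\|z_j\|^2$, with $Y_j=e_1^\top\Sigma_je_1$ if $z_j=0$.

Both $Y_j$ and $\lambda_j$ lie in $[0,h_0/(h_0+1)]$, and $\mathbb E[Y_j\mid\mathcal F_{jh_0}]\ge\lambda_j$. Successive conditioning shows that any finite product of the ratios $(1-Y_j)/(1-\lambda_j)$ has mean at most one. Put $Z_k=\prod_{j\in\mathcal J_k}(1-Y_j)^{1/2}$. The Schwarz inequality, used as in [12], gives
$$\mathbb E\prod_{k=s}^{t-1}Z_k\le\Big(\mathbb E\prod_{k=s}^{t-1}\prod_{j\in\mathcal J_k}(1-\lambda_j)\Big)^{1/2}\le C\big[\lambda^N(h_0+1)^D\big]^{(t-s)/2}. \tag{15}$$

We claim that $g_k(i_k,x_k)^q\le2\varrho^{qh}Z_k$ if $\varepsilon$ is small enough. Suppose first that the indicator in (5) vanishes, or that $\|z_j\|\le\sqrt\varepsilon$ for some $j\in\mathcal J_k$. Then $g_k\le2f^h\sqrt\varepsilon$, whereas $Z_k\ge(h_0+1)^{-N/2}$. In the remaining case,
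$$\sum_{j\in\mathcal J_k}Y_j\le\varepsilon^{-1}x_k^\top G_{k,i_k}x_k\le\varepsilon f^{2h}.$$
Then $Z_k^2\ge1-\varepsilon f^{2h}$, whereas $g_k\le\varrho^h+\varepsilon f^h$. The claim follows in both cases, and (14) and (15) give Assumption 3.2. The last assertion follows from the Jordan form of $F$. ∎

### D. Proof of Theorem 4.3

Fix $s$, $i$ and an $\mathcal F_{s-1}$-measurable unit vector $x$. All estimates below are uniform in these choices. Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$, $x_k=\Phi(k,s)x$, $b=b(s+h,s)$, and
$$X=\|x_{s+h}\|\mathbf 1\{x^\top G_i(s+h,s)x\le\varepsilon_0^2\},\qquad O_t=\sum_{(k,j)\in\mathcal C_i(t,s)}(\varphi_{k,j}^\top x_k)^2.$$
Let $\Omega_L$ be the event that $b\le L$ and $\|\varphi_{k,j}\|\le L$ for all $j$ and $s\le k<s+h$. For fixed $h$, Assumption 3.3 and Hölder's inequality give
$$\mathbb E_s[b^{\bar p}]\le C_h,\qquad\mathbb E_s[b^p\mathbf 1_{\Omega_L^c}]\to0\quad(L\to\infty). \tag{16}$$
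Also $X\le b$, and
$$O_{s+h}\le(1+L^2)\varepsilon_0^2\qquad\text{on }\Omega_L\cap\{X>0\}. \tag{17}$$

**(i) implies Assumption 3.2, (ii) and (iii).** Let $g$ be the expression (5) for the window $[s,s+h)$. Then
$$g\le X+\varepsilon b+b\,\mathbf 1\{b>\varepsilon_0/\varepsilon\},\qquad g\le2b.$$
By (4) and (16), $\mathbb E_s[g^p]\le\gamma'<1$ for small $\varepsilon$, and $\mathbb E_s[g^{\bar p}]\le C$. Hölder interpolation gives $q>p$ and $\lambda<1$ with $\mathbb E_s[g^q]\le\lambda$. Successive conditioning yields Assumption 3.2 with $M=1$.

The same holds, with the same constants, for the coefficients shifted by $s$ under $\mathbb P(\cdot\mid A)$, where $A\in\mathcal F_{s-1}$ is any event of positive probability. Apply Theorem 4.2 under these measures. Part 1) gives (ii), and part 2) gives (iii) for any $p'\in(p,q)$.

**(iii) implies (iv)**, since Algorithm 1 is a network estimator.

**(ii) implies (i).** Subtract $x_k$ from each block of $\Psi^s(k,s)\,\mathrm{col}\{x,\dots,x\}$. The resulting vectors $d_{k,j}$ solve (3) with zero initial value, $\delta=0$ and $v_{k,j}=\varphi_{k,j}^\top x_k$. Iterating (6) up to $t=s+h$ gives
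$$\|d_{t,i}\|\le u_t\sum_{(k,j)\in\mathcal C_i(t,s)}|\varphi_{k,j}^\top x_k|/\sqrt{r_j}.$$
On $\Omega_L$, Lemma A.2 bounds $u_t$ by a constant depending on $h$ and $L$. By (17),
$$X\le\sqrt n\,\|\Psi^s(s+h,s)\|+C_{h,L}\,\varepsilon_0+b\,\mathbf 1_{\Omega_L^c}.$$
Choose $h$ large, then $L$ large, then $\varepsilon_0$ small. This gives $\mathbb E_s[X^p]\le1/2$.

**(iv) implies (i).** The idea is a Perron-type test: the disturbance keeps pushing along a trajectory that sensor $i$ cannot see. For $s\le t\le s+h$ put
$$\omega_k=\frac1{\max\{1,\|x_k\|^2\}},\qquad c_t=\sum_{k=s}^t\omega_k\in[1,h+1],\qquad A_t=\Big\{O_t\le\frac1{h+1}\Big\}.$$

Condition on $\mathcal F_\infty$. Let $\zeta$ be the standard Gaussian vector formed by $\theta_s$, by $\delta_{s+1},\dots,\delta_t$, and by the $v_{k,j}$ with $(k,j)\in\mathcal C_i(t,s)$. Consider the particular value $w$ of $\zeta$ given by
$$\theta_s=x,\qquad\delta_k=\omega_kx_k,\qquad v_{k,j}=-c_k\varphi_{k,j}^\top x_k.$$
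It produces $\theta_k=c_kx_k$ and makes all observations in $\mathcal C_i(t,s)$ zero. On $A_t$ we have $\|w\|^2\le c_t+c_t^2O_t\le2c_t$.

Write $\zeta=Zw/\|w\|+\zeta'$, where $Z$ is standard normal and independent of $\zeta'$. The available observations depend only on $\zeta'$. Hence the estimation error equals $Zc_tx_t/\|w\|$ plus a function of $\zeta'$. By the symmetry of $Z$, its conditional moment of order $p'$ is at least $\frac12\mathbb E|Z|^{p'}(c_t\|x_t\|/\|w\|)^{p'}$. Thus (iv) gives
$$\mathbb E_s\big[c_t^{p'/2}\|x_t\|^{p'}\mathbf 1_{A_t}\big]\le C,\qquad s\le t\le s+h, \tag{18}$$
with $C$ independent of $h$.

Now take $t=s+h$ and $N=h-D+1$. By Assumption 3.1, $A_t\subseteq A_k$ for $s\le k\le t-D$. Jensen's inequality gives
$$(c_t/N)^{-p'/2}\le\frac1N\sum_{k=s}^{t-D}\omega_k^{-p'/2}\le\frac1N\sum_{k=s}^{t-D}(1+\|x_k\|^{p'}).$$
Using (18) at the times $k$, we obtain $\mathbb E_s[c_t^{-p'/2}\mathbf 1_{A_t}]\le(1+C)N^{-p'/2}$. As $c_t\ge1$, it follows that $\mathbb E_s[c_t^{-\kappa}\mathbf 1_{A_t}]\to0$ as $h\to\infty$, for every $\kappa>0$. With $\kappa=pp'/(2(p'-p))$, Hölder's inequality and (18) give
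$$\mathbb E_s[\|x_t\|^p\mathbf 1_{A_t}]\le C^{p/p'}\big(\mathbb E_s[c_t^{-\kappa}\mathbf 1_{A_t}]\big)^{1-p/p'}\le\tfrac14$$
for large $h$. Fix such an $h$. Choose $L$ so that the second quantity in (16) is at most $1/4$, and then $\varepsilon_0$ with $(1+L^2)\varepsilon_0^2\le1/(h+1)$. By (17), $\mathbb E_s[X^p]\le1/2$. ∎

### E. Proof of Theorem 4.4

Assumption 3.3 holds. By independence, it suffices to test (4) at $s=0$ with deterministic $x$. Let $\alpha_S(t)$ be the supremum in (9). Independence gives $\alpha_S(t+t')\le\alpha_S(t)\alpha_S(t')$. Hence the limit exists and equals $\inf_t\alpha_S(t)^{1/t}$.

Suppose that (4) holds, and take $i\in S$. On $\mathcal B_S(h,x)$ every path ending at $(h,i)$ stays in $S$, so $x^\top G_i(h,0)x=0$. Therefore $\alpha_S(h)\le\gamma$ and $\Lambda_S(p)<1$.

Conversely, suppose that $\alpha_S(t)\le C\Lambda^t$ for all $S$ and $t$, with $\Lambda\in(0,1)$. We decompose according to the growth of the reachable set; compare [17] for a similar device in consensus. Put $S_h=\{i\}$ and $S_k=\{j:(k,j)\in\mathcal C_i(h,0)\}$ for $k<h$. The self-loops give $S_0\supseteq\dots\supseteq S_h$, and there are at most $(h+1)^n$ such chains.

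For a given chain, all but at most $n-1$ of the times $k<h$ have $S_k=S_{k+1}$, and these times form at most $n$ intervals. During each interval no arrow enters the corresponding set. If $x^\top G_i(h,0)x=0$, the regressors of that set are also orthogonal to $\Phi(k,0)x$. Condition successively on these intervals, use $\mathbb E\|F_0\|^p<\infty$ at the other times, and sum over the chains. This gives
$$\sup_{\|x\|=1}\mathbb E\big[\|\Phi(h,0)x\|^p\mathbf 1\{x^\top G_i(h,0)x=0\}\big]\le C(h+1)^n\Lambda^h.$$

Fix $h\ge D$ for which the right side is at most $1/2$. If (4) with $\gamma=3/4$ failed for every $\varepsilon_0$, there would be a node $i$, numbers $\varepsilon_l\to0$ and unit vectors $x_l\to x$ with
$$\mathbb E\big[\|\Phi(h,0)x_l\|^p\mathbf 1\{x_l^\top G_i(h,0)x_l\le\varepsilon_l^2\}\big]>3/4.$$
The integrands are dominated by $b(h,0)^p$. Their upper limit is at most $\|\Phi(h,0)x\|^p\mathbf 1\{x^\top G_i(h,0)x=0\}$. The reverse Fatou lemma gives a contradiction. ∎

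## VI. Examples

In this section $F_k=F$ is constant and the hypotheses of Theorem 4.4 hold.

**Example 1 (fixed sensors, failing links).** Let $\varphi_{k,i}=\varphi_i$ be deterministic, and let $\mathcal U_S$ be the unobservable subspace of $F$ with the sensors in $S$. By (9),
$$\Lambda_S(p)=\rho(F|_{\mathcal U_S})^p\;\mathbb P(\text{no arrow enters }S\text{ at time }0),$$
with $\Lambda_S(p)=0$ if $\mathcal U_S=\{0\}$. Thus a cut condition of the kind found in [10] for optimal relaying is exact for covariance intersection.

For instance, take $n=m=3$, $\varphi_i=e_i$ and $F=\varrho I$ with $\varrho>1$. Let the graph be a directed ring whose three arrows each fail with probability $\nu$. No sensor or pair of sensors can track the state. Every proper nonempty set has one incoming arrow, so the algorithm is uniformly $L_p$-exponentially stable exactly when $\nu\varrho^p<1$.

**Example 2 (random regressors).** Suppose that each regressor, when it is nonzero, gives probability zero to every hyperplane through the origin. Then
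$$\Lambda_S(p)=\rho(F)^p\;\mathbb P(\text{no arrow enters }S\text{ at time }0,\ \varphi_{0,j}=0\text{ for all }j\in S).$$
No moment or density bound on the regressors is needed.

**Example 3 (the exponents in Theorem 4.2).** Let $n=m=1$ and $F=\varrho>1$. Let $\varphi_k\in\{0,1\}$ vanish with probability $\nu\in(0,1)$, and put $p^*=\log\nu^{-1}/\log\varrho$. By Theorems 4.3 and 4.4, Assumption 3.2 holds for orders arbitrarily close to $p^*$. Hence $L_{p_1}$-bounded disturbances and initial error give an $L_p$-bounded error whenever $1/p>1/p^*+1/p_1$.

Now take $\widetilde\theta_0=0$, $v_k=0$ and
$$\delta_k=\varsigma_k\,\nu^{-k/p_1}\mathbf 1\{\varphi_k=\dots=\varphi_{2k-1}=0\},$$
where the $\varsigma_k$ are symmetric signs, independent of each other and of the regressors. This disturbance anticipates the regressors, which Theorem 4.2 permits, and $\|\delta_k\|_{L_{p_1}}=1$. The error $\widetilde\theta_{2k}$ is $\varrho^k\delta_k$ plus terms that do not involve $\varsigma_k$. Therefore
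$$\mathbb E|\widetilde\theta_{2k}|^p\ge\tfrac12\,\nu^{kp(1/p-1/p^*-1/p_1)},$$
which is unbounded when $1/p<1/p^*+1/p_1$. The relation between the exponents in part 2) is thus sharp, apart from the case of equality.

## VII. Concluding Remarks

Under Assumptions 3.1 and 3.2, the stability theorem of [1] extends to random, unstable and singular dynamics over random digraphs. Under Assumptions 3.1 and 3.3, uniform exponential stability is characterized by the one-direction test (4), and larger messages cannot raise the critical moment below $\bar p$.

Some questions remain. Necessity is proved for the uniform notions only, and not for Assumption 3.2 itself. Boundedness of the error exactly at the critical moment is not decided. The constant $K$ comes from a compactness argument, so an explicit estimate would be needed to compare the accuracy of different weight rules.

## Appendix A. Some Basic Lemmas

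**Lemma A.1.** Let $P,Q>0$, $r>0$ and $L=P\varphi/(r+\varphi^\top P\varphi)$. Then
$$P-L\varphi^\top P=(P^{-1}+\varphi\varphi^\top/r)^{-1}=(I-L\varphi^\top)P(I-L\varphi^\top)^\top+rLL^\top. \tag{A.1}$$
For every square matrix $F$ and every $z$,
$$z^\top(FPF^\top+Q)^{-1}z=\min_{z'}\big\{\|z'\|_{P^{-1}}^2+\|z-Fz'\|_{Q^{-1}}^2\big\}. \tag{A.2}$$

These facts are standard. Identity (A.1) combines the matrix inversion formula with the Joseph form. Both sides of (A.2) equal the least squared norm of a solution $(w_1,w_2)$ of $FP^{1/2}w_1+Q^{1/2}w_2=z$.

**Lemma A.2.** In Algorithm 1, $P_{k,i}\ge Q$ for $k\ge1$. For $t\ge s$,
$$P_{t,i}\le u_s^2\,\Phi(t,s)\Phi(t,s)^\top+\sum_{k=s+1}^t\Phi(t,k)Q\Phi(t,k)^\top.$$
In particular, $u_t\le b(t,s)\big(u_s+\sqrt{(t-s)\|Q\|}\big)$.

*Proof.* We have $Q\le\bar P_{k+1,j}\le F_kP_{k,j}F_k^\top+Q$. Inversion reverses the order of positive definite matrices, so the combination step preserves any lower or upper bound common to all the $\bar P_{k+1,j}$. The claims follow by induction. ∎

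## Appendix B. Proof of Lemma 5.3

We treat $l=0$; the other cases follow by a time shift. Here $c$ denotes constants depending only on $m,n,\underline a,h,\varepsilon,T,Q,r_i$. They do not depend on the coefficients, on $P_{0,i}$, or on the number $\eta>0$ chosen at the end. Put
$$\hat\Phi(t,s)=\frac{\Phi(t,s)}{b(t,s)},\qquad B_k=\frac{\Phi_k}{b_k},\qquad S_{k,i}=\frac{G_{k,i}}{b_k^2},\qquad\hat u_k=\frac{u_{kh}}{b(kh,0)}.$$
Then $\|\hat\Phi(t,s)\|\le1$ and $0\le S_{k,i}\le nhI$. The function $\hat g_k(i,\cdot):=g_k(i,\cdot)/b_k$ is the one in Lemma 5.1 for the pair $(B_k,S_{k,i})$, and it takes values in $[\varepsilon,2]$.

**Step 1: trajectories along paths.** By Lemma A.1 and the combination rule,
$$\|z\|^2_{P_{k+1,i}^{-1}}=\sum_ja_{ji}(k)\min_{z'}\Big\{\|z'\|^2_{P_{k,j}^{-1}}+\frac{(\varphi_{k,j}^\top z')^2}{r_j}+\|z-F_kz'\|^2_{Q^{-1}}\Big\}. \tag{B.1}$$
Fix $t\le H$, a node $i$, and $z$ with $\|z\|_{P_{t,i}^{-1}}=1$. To each path $j_0,\dots,j_t=i$ attach a trajectory as follows. Set $z_t=z$, and let $z_k$ be the minimizer in the term $j=j_k$ of (B.1), written for the vector $z_{k+1}$ at node $j_{k+1}$.

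All weights on the path are at least $\underline a$. By backward induction, each of these minima is at most $\underline a^{-H}$. Hence $\hat z_k=z_k/b(k,0)$ satisfies
$$\|\hat z_0\|\le cu_0,\qquad|\bar\varphi_{k,j_k}^\top\hat z_k|\le c\quad(k<t),\qquad\|\hat z_k-\hat\Phi(k,k')\hat z_{k'}\|\le c\quad(k'\le k\le t). \tag{B.2}$$

The weights in (B.1) sum to one, so at each backward step some neighbor has a minimum no larger than the left side. Choosing such neighbors gives a distinguished path, whose trajectory $z^*$ satisfies
$$\|z_k^*\|\le u_k,\qquad0\le k\le t. \tag{B.3}$$
No constant is lost in (B.3).

**Step 2: one interval of the partition.** Apply Lemma 5.2 to $B_0,\dots,B_{T-1}$, and let $[\alpha,\alpha']$ be one of the intervals. Use Step 1 with $t=\alpha'h$. Put
$$y=\hat z^*_{\alpha h},\qquad\Delta=\eta u_0+K_\eta\ge1.$$
By (B.3), $\|y\|\le\hat u_\alpha$.

All trajectories end at the same vector $z$. By (B.2), every one of them therefore satisfies
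$$\|\hat z_0-\hat z_0^*\|\le cu_0,\qquad\|N_{\alpha'}(\hat z_0-\hat z_0^*)\|\le c.$$
Inequality (10) gives $\|N_\alpha(\hat z_0-\hat z_0^*)\|\le c\Delta$. Using (B.2) again, we get $\|\hat z_{\alpha h}-y\|\le c\Delta$.

Every $(k,j)\in\mathcal C_i(t,\alpha h)$ lies on a path from time $0$ to $(t,i)$, because neighbor sets are nonempty. Applying (B.2) and the last bound to that path gives
$$|\bar\varphi_{k,j}^\top\hat\Phi(k,\alpha h)y|\le c\Delta\qquad\text{for all }(k,j)\in\mathcal C_i(t,\alpha h). \tag{B.4}$$
Since $h\ge D$, Assumption 3.1 gives $\mathcal C_i((k+1)h,kh)\subseteq\mathcal C_i(t,\alpha h)$ for $\alpha\le k<\alpha'$. By (B.4), the vectors $y_k=\hat\Phi(kh,\alpha h)y$ satisfy $\|y_k\|_{S_{k,i}}\le c\Delta$ for these $k$. Also $\|\hat z_t-y_{\alpha'}\|\le c$ by (B.2).

Apply Lemma 5.1 to $(B_k,S_{k,i})_{\alpha\le k<\alpha'}$, and call its unit vectors $x_k^{\alpha,i,l}$. For deterministic $\alpha,i,l$, the vector $x_k^{\alpha,i,l}$ is $\mathcal F_{kh-1}$-measurable and does not depend on $z$. The supremum of $\|\hat z_t\|$ over $z$ and $i$ is $\hat u_{\alpha'}$. Therefore
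$$\hat u_{\alpha'}\le\chi(\alpha,\alpha')\,\hat u_\alpha+c\Delta,\qquad\chi(\alpha,\alpha')=\sqrt m\,\varepsilon^{-m}\max_{i,l}\prod_{k=\alpha}^{\alpha'-1}\hat g_k(i,x_k^{\alpha,i,l}). \tag{B.5}$$
For $\alpha=\alpha'$ this is trivially true.

**Step 3: joining the intervals.** Consecutive intervals are joined by one block of length $h$. Across that block, Lemma A.2 gives $\hat u_{k+1}\le\hat u_k+c$. Each factor $\chi(\alpha,\alpha')$ is at most $c$. Writing $\chi$ for the product of these factors, we obtain
$$\hat u_T\le\chi u_0+c_1(\eta u_0+K_\eta), \tag{B.6}$$
where $c_1$ does not depend on $\eta$.

Let $\mathcal I$ be the set of all partitions of $\{0,\dots,T\}$ into at most $m+1$ intervals, with a label $(i,l)\in\mathcal V\times\{1,\dots,m\}$ on each interval. Then $|\mathcal I|\le(T+1)^m(nm)^{m+1}$. For $\iota\in\mathcal I$, put $(i_k^\iota,x_k^\iota)=(i,x_k^{\alpha,i,l})$ when $\alpha\le k<\alpha'$ for an interval $[\alpha,\alpha']$ of $\iota$ with label $(i,l)$. On the joining blocks put $(i_k^\iota,x_k^\iota)=(1,e_1)$. Define $\Gamma_0$ by (12), and let $\hat\Gamma=\Gamma_0/b(H,0)$.

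The partition used in (B.6) may depend on the whole sample path, but it is always one of those in $\mathcal I$. There are at most $m$ joining blocks, and $\hat g_k\ge\varepsilon$ on each. Hence
$$\chi\le\hat\Gamma/2,\qquad\varepsilon^T\le\hat\Gamma/2.$$
Choose $\eta=\varepsilon^T/c_1$. Then (B.6) gives $\hat u_T\le\hat\Gamma(u_0+K)$ for any $K\ge c_1K_\eta\varepsilon^{-T}$. Multiplying by $b(H,0)$ proves the first inequality of (11).

Finally, for $0\le k\le H$, Lemma A.2 gives
$$u_k\le b(H,0)(u_0+c)\le\varepsilon^{-T}\Gamma_0(u_0+c).$$
Enlarging $K$ proves the second inequality. ∎

## References

[1] S. Xie, D. Gan and Z. Liu, "Stability analysis of distributed Kalman filtering algorithm for stochastic regression model," arXiv:2411.01198, 2024.

[2] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, pp. 707–718, 2014.

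[3] X. He, W. Xue and H. Fang, "Consistent distributed state estimation with global observability over sensor network," arXiv:1711.04993, 2017.

[4] "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[5] Q. Liu, Z. Wang, X. He and D. H. Zhou, "On Kalman-consensus filtering with random link failures over sensor networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[7] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442, 2010.

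[9] D. Marelli, T. Sui, E. Rohr and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," arXiv:1806.08098, 2018.

[10] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray and B. Hassibi, "Data transmission over networks for estimation and control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[12] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, 1994.

[13] Y. Wang and L. Guo, "On stability of random Riccati equations," *Science in China, Ser. E*, vol. 42, 1999.

[14] D. Gan, S. Xie and Z. Liu, "Stability of the distributed Kalman filter using general random coefficients," *Science China Information Sciences*, vol. 64, 2021.

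[15] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[16] S. J. Koopman, "Exact initial Kalman filtering and smoothing for nonstationary time series models," *J. Amer. Statist. Assoc.*, vol. 92, 1997.

[17] D. Bajović, J. Xavier, J. M. F. Moura and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," arXiv:1202.6389, 2012.
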